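# The Residual Bootstrap for Conditional Expected Shortfall near a Finite Endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the fixed-design residual bootstrap of Heinemann and Telg (2018) when the level $\alpha$ of the conditional Expected Shortfall tends to zero. The innovations are bounded below, with a distribution function that behaves like $x^\beta$, $0<\beta<2$, at the endpoint. The volatility model is regular and non-constant, and either $n\alpha^2\to\infty$ or the presample values are known. The effective sample size is then $n\alpha^{2/\beta}$ rather than $n\alpha$. The bootstrap is consistent if this quantity diverges and inconsistent if it has a finite positive limit. If it vanishes, the coverage of the reversed-tails interval tends to zero, while in ARCH($q$) models the equal-tailed and symmetric intervals are asymptotically exact. In GARCH(1,1) models whose volatility can grow geometrically and whose innovation density is continuous and positive at zero, the coverage of these two intervals at nominal level 90% tends instead to 74.5% and 73.9%, whatever the parameters.

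## 1 Introduction

Expected Shortfall (ES) is reported at small levels $\alpha$, where estimation error matters most. Its conditional version is commonly estimated by fitting a volatility model and averaging the lowest residuals. Gao and Song (2008) and Francq and Zakoïan (2015) study this two-step approach, and Christoffersen and Gonçalves (2005) explore bootstrap intervals by simulation. Building on the Value-at-Risk theory of Beutner et al. (2018), Heinemann and Telg (2018), henceforth HT, prove that a fixed-design residual bootstrap is consistent for fixed $\alpha$.

Their simulations raise two questions. First, coverage deteriorates at small levels, which they attribute, following Gao and Song, to an effective sample size of $n\alpha$. Does their theorem extend to all levels with $n\alpha\to\infty$? Second, they find little to choose between the equal-tailed percentile (EP), reversed-tails (RT) and symmetric (SY) intervals, although RT is the recommended interval for Value-at-Risk. Do the three remain interchangeable?

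Earlier results for vanishing levels, such as Chan et al. (2007) and Hoga (2019), concern heavy-tailed innovations, for which the first estimation step is negligible. For independent data, Zwingmann and Holzmann (2016) show that the empirical ES at a fixed level stays asymptotically normal when the density is irregular at the quantile.

We answer both questions in the negative, using innovations with a finite lower endpoint of exponent $\beta<2$. Under the assumptions below, the limiting coverage at nominal level $1-\gamma$ is as follows, where $\Phi$ is the standard normal cdf and $z_u=\Phi^{-1}(u)$.

| Regime | EP | RT | SY |
|---|---|---|---|
| $n\alpha^{2/\beta}\to\infty$ | $1-\gamma$ | $1-\gamma$ | $1-\gamma$ |
| $n\alpha^{2/\beta}\to0$, ARCH($q$) | $1-\gamma$ | $0$ | $1-\gamma$ |
| $n\alpha^{2/\beta}\to0$, GARCH(1,1) as in Theorem 4 | $\Phi(z_{1-\gamma/2}/2)-\gamma/2$ | $0$ | $\Phi(z_{1-\gamma}/2)$ |

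Standardized $\chi^2_1$ innovations satisfy the conditions of HT at every small fixed level. With them, the sample size that RT needs is of exact order $\alpha^{-4}$. Gamma innovations give arbitrarily large exponents.

The cause is the first step. It moves each residual by an amount of order $n^{-1/2}$ that varies with the date. When the lowest innovations lie closer together than this, the second step selects the dates at which volatility is most underestimated. To our knowledge, the resulting limit laws and coverage probabilities are new.

Section 2 gives the model and Section 3 the limit of the estimator. Section 4 treats the bootstrap, Section 5 the GARCH(1,1) case, and Section 6 concludes. The lemmas are stated and proved in the Appendix.

## 2 Model

Returns follow
$$\epsilon_t=\sigma_t\eta_t,\qquad \sigma_t=\sigma_t(\theta_0),\qquad \sigma_t(\theta)=\sigma(\epsilon_{t-1},\epsilon_{t-2},\dots;\theta)>0,$$
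where $\theta_0\in\Theta\subset\mathbb R^r$ and the $\eta_t$ are i.i.d. with cdf $F$. Put $\xi_\alpha=F^{-1}(\alpha)$ and $\mu_\alpha=-\mathbb E[\eta_t\mid\eta_t<\xi_\alpha]$. The conditional ES of $\epsilon_{n+1}$ is $ES_{n,\alpha}=\mu_\alpha\sigma_{n+1}$.

**Assumption 1** (Innovations). $F$ is continuous, $\mathbb E\eta_t^2=1$ and $\kappa=\mathbb E\eta_t^4<\infty$. The support has a left endpoint $\xi_0\in(-\infty,0)$, and $F(\xi_0+x)\sim cx^\beta$ as $x\downarrow0$, for some $c>0$ and $\beta\in(0,2)$.

Standardized gamma laws of shape $\beta<2$ qualify. The $\chi^2_1$ law has $\beta=1/2$, and the exponential and uniform laws have $\beta=1$. The results are governed by
$$\tau_n=\sqrt n\,(1-\xi_\alpha/\xi_0),\qquad \tau_n^2\asymp n\alpha^{2/\beta}.$$
For $\chi^2_1$ innovations and $\alpha=0.01$, $\tau_n$ is about $0.016$ at $n=10{,}000$ and reaches one only near $n=4\times10^7$.

## 3 Estimation

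Let $\tilde\sigma_t(\theta)$ be $\sigma_t(\theta)$ with starting values in place of $\epsilon_0,\epsilon_{-1},\dots$. The quasi-maximum-likelihood (QML) estimator $\hat\theta_n$ minimizes
$$\sum_{t=1}^n\Big(\frac{\epsilon_t^2}{\tilde\sigma_t^2(\theta)}+\log\tilde\sigma_t^2(\theta)\Big).\tag{3.1}$$
Let $k\ge1$ be an integer with $|k-n\alpha|\le1$. Define $\hat\mu_{n,\alpha}$ as minus the mean of the $k$ smallest residuals $\hat\eta_t=\epsilon_t/\tilde\sigma_t(\hat\theta_n)$, and set $\widehat{ES}_{n,\alpha}=\hat\mu_{n,\alpha}\tilde\sigma_{n+1}(\hat\theta_n)$. Barring ties at the empirical quantile, the estimator of HT is the case $k=\lceil n\alpha\rceil-1$.

Write $D_t=\partial\log\sigma_t(\theta_0)/\partial\theta$, $\Omega=\mathbb ED_t$ and $J=\mathbb ED_tD_t'$. Let $K$ be the support of $D_t$.

**Assumption 2** (Volatility process).

(i) $\epsilon_t$ is a fixed measurable function of $\eta_t,\eta_{t-1},\dots$. The set $\Theta$ is compact, $\theta_0$ is interior, and $\sigma$ is twice continuously differentiable in $\theta$.

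(ii) $c_t:=\sup_\Theta|\log\tilde\sigma_t(\theta)-\log\sigma_t(\theta)|\le C_1\rho^t$, with $\rho<1$ and $C_1$ almost surely finite.

(iii) $J$ is nonsingular, $\mathbb E\|D_t\|^{12}<\infty$ and $\mathbb E\sup\|\partial^2\log\sigma_t(\theta)/\partial\theta\partial\theta'\|^6<\infty$, where the supremum is over a neighborhood of $\theta_0$.

(iv) The law of $D_t$ has no atoms.

**Assumption 3** (First step). $h_n:=\sqrt n(\hat\theta_n-\theta_0)=\frac12J^{-1}n^{-1/2}\sum_{t=1}^nD_t(\eta_t^2-1)+o_p(1)$.

**Assumption 4** (Level). $\alpha=\alpha_n\to0$, $n\alpha\ge1$ and $\tau_n\to\tau\in[0,\infty]$. In addition, either (a) $n\alpha^2\to\infty$, or (b) $\tilde\sigma_t(\cdot)=\sigma_t(\cdot)$.

Except for the representation in (i) and for (iv), Assumption 2 follows from the conditions of Theorem 3 in HT. Assumption 3 is the standard QML expansion under those conditions (Francq and Zakoïan, 2004, 2015). Case (a) of Assumption 4 permits arbitrary starting values, and it allows every $\tau\in[0,\infty]$ when $\beta<1$. Case (b) needs only $q$ presample returns in an ARCH($q$) model.

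Our leading examples are strictly stationary ARCH($q$) and GARCH(1,1) models with positive coefficients, which satisfy these standard conditions. They satisfy (iv) because the first coordinate of $D_t$ is a constant multiple of the continuously distributed variable $\sigma_t^{-2}$. In ARCH($q$), $D_t$ is bounded, since its coordinates are nonnegative and $\theta_0'D_t=1/2$.

To describe the limits, let $\varphi(x)=x_+^{\beta+1}/(\beta+1)$. For a random variable $U$ with a finite third moment and $0<\tau<\infty$, define
$$G(U)=\min_y\{y+\mathbb E\varphi(U-y)\},\qquad \Psi_\tau(U)=\tau\{G(U/\tau)-G(0)\}.$$
This is an optimized certainty equivalent (Ben-Tal and Teboulle, 2007). Set $\Psi_\infty(U)=\mathbb EU$ and $\Psi_0(U)=\operatorname{ess\,sup}U$.

Let $D,D^\dagger,D^\circ$ be copies of $D_t$, and let $Z,Z^*\sim N(0,\Sigma)$ with $\Sigma=\frac{\kappa-1}4J^{-1}$, all five independent. For nonrandom vectors put
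$$\psi_\tau(h,g)=\Psi_\tau(-h'D-g'D^\dagger),\qquad\psi_\tau(h)=\psi_\tau(h,0),\qquad T_\tau(d,h)=d'h+\psi_\tau(h).$$
The function $\psi_\tau$ is convex, and it is finite for $\tau>0$. At the two extremes,
$$T_\infty(d,h)=(d-\Omega)'h,\qquad T_0(d,h)=\sup_{\delta\in K}(d-\delta)'h.$$

Consider the relative error $R_n=\sqrt n(\widehat{ES}_{n,\alpha}-ES_{n,\alpha})/ES_{n,\alpha}$. Lemma 3 gives
$$R_n=D_{n+1}'h_n+(1+o_p(1))M_n(h_n)+o_p(1),\tag{3.2}$$
where $M_n$ is a random convex function that converges to $\psi_\tau$ by Lemma 5.

**Theorem 1** (Asymptotic distribution). *Under Assumptions 1–4,*
$$(D_{n+1},R_n)\overset d\to\big(D^\circ,T_\tau(D^\circ,Z)\big)\quad\text{in }\mathbb R^r\times(-\infty,\infty].$$
*If $\tau=0$, then $\mathbb P(\widehat{ES}_{n,\alpha}>ES_{n,\alpha})\to1$.*

*Proof.* For $\tau>0$, combine (3.2) with Lemmas 2(i) and 5(i). For $\tau=0$, the same argument applies when $h_n$ lies in a compact subset of the interior of $\{\psi_0<\infty\}$. The boundary of this convex set is Lebesgue null. Outside its closure, use $R_n\ge T_u(D_{n+1},h_n)-o_p(1)$ from Lemma 5(ii), and note that $T_u\uparrow\infty$ there as $u\downarrow0$ by Lemma 1(i). The last claim follows from Lemma 2(ii). ∎

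For $\tau<\infty$, an error of this size is avoidable. Let $\hat\mu(\theta)$ be minus the mean of the $k$ smallest $\epsilon_t/\tilde\sigma_t(\theta)$. Let $\check\theta_n$ minimize $\hat\mu(\theta)\prod_{t\le n}\tilde\sigma_t(\theta)^{1/n}$ over the $\theta\in\Theta$ with $\|\theta-\hat\theta_n\|\le n^{-1/2}\log n$. This is a local, profiled form of the estimator of Patton et al. (2019).

**Proposition 1.** *Under Assumptions 1–4 with $\tau<\infty$,*
$$\hat\mu(\check\theta_n)\tilde\sigma_{n+1}(\check\theta_n)/ES_{n,\alpha}=1+o_p(n^{-1/2}).$$

The proof is in Appendix A.1. Fast rates for $\beta<2$ are familiar from regression with one-sided errors (Smith, 1994; Drees et al., 2019).

## 4 Bootstrap

### 4.1 Fixed-Design Residual Bootstrap

**Algorithm 1** (HT).

1. Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,n\}$, and set $\epsilon_t^*=\tilde\sigma_t(\hat\theta_n)\hat\eta_{I_t}$.
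2. Obtain $\hat\theta_n^*$ from (3.1) with $\epsilon_t^*$ in the numerator, leaving the functions $\tilde\sigma_t(\cdot)$ unchanged.
3. Let $\hat\mu^*_{n,\alpha}$ be minus the mean of the $k$ smallest $\epsilon_t^*/\tilde\sigma_t(\hat\theta_n^*)$.
4. Set $\widehat{ES}{}^*_{n,\alpha}=\hat\mu^*_{n,\alpha}\tilde\sigma_{n+1}(\hat\theta_n^*)$.

**Assumption 5** (Bootstrap first step). The conditional law of $h_n^*=\sqrt n(\hat\theta_n^*-\hat\theta_n)$ converges to $N(0,\Sigma)$ in probability.

This assumption does not involve $\alpha$. Beutner et al. (2018, Proposition 1) prove it, with almost sure convergence, under the conditions of Theorem 3 in HT.

Below, $\mathbb P^*$ is conditional on the returns, while $\mathbb P$ and $o_p$ refer to the joint law of the returns and the draws. By Markov's inequality, an $o_p(1)$ term is also conditionally negligible in probability.

### 4.2 Bootstrap Consistency

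Put $R_n^*=\sqrt n(\widehat{ES}{}^*_{n,\alpha}-\widehat{ES}_{n,\alpha})/ES_{n,\alpha}$. By Lemma 3,
$$R_n+R_n^*=D_{n+1}'(h_n+h_n^*)+(1+o_p(1))M_n^*(h_n,h_n^*)+o_p(1),\tag{4.1}$$
where $M_n^*$ converges to $\psi_\tau(\cdot,\cdot)$.

Suppose that $\tau>0$ or that $D_t$ is bounded, so that $\psi_\tau$ is finite and continuous. Let
$$Q_{d,h}=\text{law of }\ d'Z^*+\psi_\tau(h,Z^*)-\psi_\tau(h).$$
By (3.2), (4.1), Lemma 5 and Assumption 5, the conditional law of $R_n^*$ *merges* with $Q_{D_{n+1},h_n}$: their bounded Lipschitz distance tends to zero in probability.

The law that the bootstrap should reproduce is that of $T_\tau(d,Z)$ at $d=D_{n+1}$, which is $Q_{D_{n+1},0}$. In line with Corollary 1 of HT, we call the bootstrap *consistent* if the conditional law of $R_n^*$ merges with $Q_{D_{n+1},0}$.

**Theorem 2** (Bootstrap consistency). *Under Assumptions 1–5, the bootstrap is*

*(i) consistent if $\tau=\infty$;*

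*(ii) inconsistent if $0<\tau<\infty$;*

*(iii) consistent if $\tau=0$ and $D_t$ is bounded.*

*Proof.* The mean and the essential supremum are additive over independent variables. Hence $Q_{d,h}=Q_{d,0}$ in cases (i) and (iii).

In case (ii), the mean of $Q_{d,h}$ is $\Delta(h)=\mathbb E[\psi_\tau(h,Z^*)-\psi_\tau(h)]$. Lemmas 1(i) and 2(ii) give $\Delta(0)>0$. By Lemmas 1(ii) and 2(ii) and dominated convergence, $\Delta$ is continuous and $\Delta(\ell h)\to0$ as $\ell\to\infty$ for almost every $h$. Thus $\Delta\ne\Delta(0)$ on a nonempty open set, and $Q_{D^\circ,Z}\ne Q_{D^\circ,0}$ with positive probability. By Lemma 2(i), the distance between $Q_{D_{n+1},h_n}$ and $Q_{D_{n+1},0}$ does not vanish in probability. ∎

Under Assumption 4(b), part (iii) includes $k=1$. The ordinary bootstrap, by contrast, fails for sample extremes (Bickel and Freedman, 1981). It also fails for maps that are only directionally differentiable (Dümbgen, 1993; Fang and Santos, 2019), where it produces increments of the form $\psi_0(h+g)-\psi_0(h)$. Algorithm 1 assigns each residual to a new, independently chosen date, which replaces $\psi_0(h+g)$ by $\psi_0(h)+\psi_0(g)$.

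### 4.3 Bootstrap Confidence Intervals for ES

Fix $\gamma\in(0,1/2)$. Let $q_u^*$ and $\bar q_u^*$ be the exact conditional $u$-quantiles of $\widehat{ES}{}^*_{n,\alpha}-\widehat{ES}_{n,\alpha}$ and of its absolute value. The three intervals are
$$\begin{aligned}
\mathrm{EP}&=[\widehat{ES}_{n,\alpha}-q^*_{1-\gamma/2},\ \widehat{ES}_{n,\alpha}-q^*_{\gamma/2}],\\
\mathrm{RT}&=[\widehat{ES}_{n,\alpha}+q^*_{\gamma/2},\ \widehat{ES}_{n,\alpha}+q^*_{1-\gamma/2}],\\
\mathrm{SY}&=[\widehat{ES}_{n,\alpha}-\bar q^*_{1-\gamma},\ \widehat{ES}_{n,\alpha}+\bar q^*_{1-\gamma}].
\end{aligned}$$

**Theorem 3** (Coverage). *Let Assumptions 1–5 hold.*

*(i) If $\tau=\infty$, each interval misses $ES_{n,\alpha}$ on each side with probability tending to $\gamma/2$.*

*(ii) If $0<\tau<\infty$, then $\liminf\mathbb P(ES_{n,\alpha}\text{ lies below RT})>\gamma/2$.*

*(iii) If $\tau=0$, then $\mathbb P(ES_{n,\alpha}\text{ lies below RT})\to1$.*

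*(iv) If $\tau=0$ and $D_t$ is bounded, the coverage of EP and of SY tends to $1-\gamma$.*

*Proof.* In cases (i), (ii) and (iv), $Q_{d,h}$ is a continuous image of a nonsingular Gaussian law. Its support is therefore an interval, and quantiles of orders in $(0,1)$ are weakly continuous at $Q_{d,h}$. The same holds for absolute values. So $R_n$ and the conditional quantiles of $R_n^*$ and $|R_n^*|$ converge jointly to $T_\tau(D^\circ,Z)$ and the corresponding quantiles under $Q_{D^\circ,Z}$.

In cases (i) and (iv), given $D^\circ=d$, the limiting error is compared with quantiles of its own law $Q_{d,0}$. In (i), this law is centered normal, and it is nondegenerate because $D^\circ\neq\Omega$ almost surely. In (iv), it has no atom at zero for almost every $d$, by Lemma 2(ii). It has no other atoms, because $T_0(d,\cdot)$ is positively homogeneous and $\|Z\|$ has a density given $Z/\|Z\|$. Both claims follow.

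For (ii), fix $d\in K\setminus\{\Omega\}$. Let $q(h)$ and $q^\circ(h)$ be the $\gamma/2$-quantiles of
$$d'(h+Z^*)+\psi_\tau(h,Z^*)\qquad\text{and}\qquad(d-\Omega)'(h+Z^*).\tag{4.2}$$
Both are continuous in $h$. We have $q\ge q^\circ$ by Lemma 1(i), and $\mathbb P(q^\circ(Z)>0)=\gamma/2$.

Take $h$ with $q^\circ(h)=0$. Then $(d-\Omega)'h>0$, so $h'D$ is nondegenerate. By Lemma 1(i), the first expression in (4.2) strictly exceeds the second for every value of $Z^*$. By continuity, the first is positive and the second negative on a nonempty open set. Hence $q(h)>0$. It follows that $q>0>q^\circ$ on a nonempty open set, so $\mathbb P(q(Z)>0)>\gamma/2$. Integrate over $d$ and apply the portmanteau theorem.

For (iii), equation (4.1) and Lemmas 2(i) and 5(ii) give, for every $u>0$,
$$\limsup\mathbb P\big(\widehat{ES}{}^*_{n,\alpha}\le ES_{n,\alpha}\big)\le\mathbb P\big((Z+Z^*)'D^\circ+\psi_u(Z,Z^*)\le0\big).$$
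As $u\downarrow0$, the variable on the right increases to $T_0(D^\circ,Z)+T_0(D^\circ,Z^*)$, which is almost surely positive. Thus $\mathbb P^*(\widehat{ES}{}^*_{n,\alpha}\le ES_{n,\alpha})\to0$ in probability. The lower endpoint of RT is the $\gamma/2$-quantile of $\widehat{ES}{}^*_{n,\alpha}$, so the claim follows. ∎

For $0<\varepsilon<1-\gamma$, let $n_\varepsilon(\alpha)\ge1/\alpha$ be the smallest sample size from which onward the coverage of RT at level $\alpha$ stays within $\varepsilon$ of $1-\gamma$.

**Corollary 1** (Required sample size). *Let Assumptions 1–3 and 5 hold, and suppose that $\beta<1$ or that $\tilde\sigma_t(\cdot)=\sigma_t(\cdot)$. Then $n_\varepsilon(\alpha)\asymp\alpha^{-2/\beta}$ as $\alpha\to0$.*

*Proof.* Theorem 3 also holds along subsequences. If $\alpha^{2/\beta}n_\varepsilon(\alpha)\to\infty$ along a sequence $\alpha\to0$, there are pairs $(n,\alpha)$ with $\tau_n\to\infty$ and coverage error above $\varepsilon$. This contradicts part (i).

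Suppose instead that $\alpha^{2/\beta}n_\varepsilon(\alpha)\to0$ along a sequence. Take $n=\max\{n_\varepsilon(\alpha),\lceil\alpha^{-p}\rceil\}$ with $1<p<2/\beta$, choosing $p>2$ if $\beta<1$. Then Assumption 4 holds with $\tau=0$, and part (iii) gives a contradiction. ∎

## 5 The GARCH(1,1) Model

The simulations in HT use $\sigma_{t+1}^2=\omega+a\epsilon_t^2+b\sigma_t^2$. Let $\theta_0=(\omega,a,b)'$ have positive entries. The first two coordinates of $D_t$ are bounded, since they are nonnegative and $\omega D_{t,1}+aD_{t,2}=1/2$. The third is $N_t/(2b)$, where
$$N_t=\sum_{j\ge1}\frac{b^j\sigma^2_{t-j}}{\sigma_t^2}=\sum_{j\ge1}\prod_{i=1}^j\frac b{b+a\eta_{t-i}^2+\omega/\sigma_{t-i}^2}.\tag{5.1}$$

If $\operatorname{ess\,sup}(a\eta_t^2+b)<1$, then $\sigma_t$ and $D_t$ are bounded, and Theorem 3(iv) applies. The next theorem covers an essential supremum above one. The case of equality is not treated.

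**Theorem 4** (Limiting coverage in GARCH(1,1)). *Let Assumptions 1–5 hold with $\tau=0$. Suppose that $\mathbb P(a\eta_t^2+b>1)>0$ and that $F$ has a continuous positive density near zero. Define $L_n$ by $L_n\log L_n=2\beta\log(1/\tau_n)$. Then $R_n/L_n\overset d\to(-Z_3)_+/(2b)$, and the coverage probabilities of EP, RT and SY tend, respectively, to*
$$\Phi(z_{1-\gamma/2}/2)-\gamma/2,\qquad0,\qquad\Phi(z_{1-\gamma}/2).$$

*Proof.* The claim for RT is Theorem 3(iii). Let $\zeta=-Z_3/\Sigma_{33}^{1/2}$ and $\zeta^*=-Z_3^*/\Sigma_{33}^{1/2}$. Apply (3.2), (4.1) and Lemma 7. Up to the common factor $\Sigma_{33}^{1/2}/(2b)$, the error $R_n/L_n$ converges to $\zeta_+$. Jointly with it, the conditional law of $R_n^*/L_n$ converges to the law of $(\zeta^*-\zeta_+)_+$ given $\zeta$.

On $\{\zeta>0\}$, the limiting bootstrap $u$-quantile is $(z_u-\zeta)_+$. Up to null events, EP covers when $\zeta<z_{1-\gamma/2}/2$, and SY covers when $\zeta<z_{1-\gamma}/2$. The contributions to coverage are $\Phi(z_{1-\gamma/2}/2)-\frac12$ and $\Phi(z_{1-\gamma}/2)-\frac12$.

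On $\{\zeta<0\}$, we do not divide by $L_n$. By Lemma 6(ii), $N_t$ is unbounded, so $\psi_0(h)$ is finite exactly when $h_3\ge0$. Lemma 5(i) applies on $\{h_3>0,\,g_3>0\}$, and Lemma 7 gives divergence on $\{h_3>0,\,g_3<0\}$. Given $D^\circ=d$, the limiting error is therefore the finite variable $T_0(d,Z)$, and the limiting bootstrap law is that of $T_0(d,Z^*)$.

This law has mass $1/2$ at infinity. For almost every $d$, its cdf increases continuously and strictly from $0$ to $1/2$ on $(0,\infty)$, by homogeneity and Lemma 2(ii). Bootstrap quantiles of order above $1/2$ thus diverge. So SY covers, and EP fails only if $T_0(d,Z)$ is below its own $\gamma/2$-quantile. The contributions are $\frac12-\frac\gamma2$ for EP and $\frac12$ for SY. Adding the two cases completes the proof. ∎

| Nominal coverage | EP | RT | SY |
|---|---|---|---|
| 90% | 74.5% | 0% | 73.9% |
| 95% | 81.1% | 0% | 79.5% |

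**Example.** Take either parameter pair of HT, $(a,b)=(0.15,0.8)$ or $(0.4,0.55)$, with standardized $\chi_1^2$ innovations and arbitrary fixed starting values. Let $\alpha=n^{-1/3}$. The tail then holds about $n^{2/3}$ residuals, yet $\tau_n\asymp n^{-1/6}$ and the table applies. Moreover $L_n\asymp\log n/\log\log n$, so the estimator is not $\sqrt n$-consistent. Because $L_n$ grows so slowly, the table should not be read as a finite-sample approximation.

## 6 Conclusion

For innovations with a finite endpoint of exponent $\beta<2$, and under our other assumptions, the conclusions of HT extend to vanishing levels with $n\alpha^{2/\beta}\to\infty$. This condition cannot be weakened to $n\alpha\to\infty$. The bootstrap is inconsistent at the threshold. Beyond it, RT lies above the true ES with probability tending to one, while the coverage of EP and SY depends on the volatility dynamics.

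These results do not concern Gaussian or Student-$t$ innovations. Inference based on the faster estimator of Proposition 1 remains to be developed.

## A Appendix

### A.1 Auxiliary Results and Proofs

Assumptions 1–4 are in force, together with Assumption 5 wherever $h_n^*$ appears. The constant $C$ may change from line to line. We use the convexity lemma (Pollard, 1991): random convex functions that converge pointwise in probability to a finite limit on an open convex set converge uniformly in probability on its compact subsets.

**Lemma 1.** *Let $U,V$ be independent with finite third moments, and let $0<\tau<\infty$.*

*(i) $\Psi_\tau(U)\ge\mathbb EU$, strictly if $U$ is nondegenerate. The map $\tau\mapsto\Psi_\tau(U)$ is nonincreasing, with limits $\Psi_0(U)$ at zero and $\Psi_\infty(U)$ at infinity.*

*(ii) $\mathbb EV\le\Psi_\tau(U+V)-\Psi_\tau(U)\le C(1+\mathbb E|V|^3)$, where $C$ depends only on $\tau$ and $\beta$. If $\mathbb P(U=\operatorname{ess\,sup}U)=0$, then $\Psi_\tau(\ell U+V)-\Psi_\tau(\ell U)\to\mathbb EV$ as $\ell\to\infty$.*

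*Proof.* The objective defining $G(U)$ is convex and coercive, and its minimizer $y_U$ satisfies $\mathbb E(U-y_U)_+^\beta=1$. The functional $G$ is convex, monotone and translation equivariant, with $G(0)=-\beta/(\beta+1)$.

(i) We have $\varphi(x)\ge x+G(0)$, with equality only at $x=1$. This gives the first claim. Monotonicity in $\tau$ follows from convexity. Choosing $y=-1$ gives
$$\Psi_\tau(U)\le\tau\,\mathbb E[\varphi(1+U/\tau)-\varphi(1)]\to\mathbb EU\qquad(\tau\to\infty).$$
Monotonicity of $G$ gives $\Psi_\tau(U)\le\Psi_0(U)$. If $p=\mathbb P(U>u)>0$, then
$$G(U/\tau)\ge\min_y\{y+p\,\varphi(u/\tau-y)\}=u/\tau-C_p$$
for a constant $C_p$. This gives the limit at zero.

(ii) By scaling and translation, take $\tau=1$ and $\mathbb EV=0$. The lower bound is Jensen's inequality given $U$. Put $\chi(x)=\mathbb E\varphi(x+V)-\varphi(x)$. Then $G(U+V)-G(U)\le\mathbb E\chi(U-y_U)$, and the upper bound follows from
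$$|\varphi(x+v)-\varphi(x)|\le C(|v|x_+^\beta+|v|^{\beta+1}).$$

By dominated convergence, $\chi(x)\to0$ as $x\to-\infty$ and $\chi(x)/x^\beta\to\mathbb EV=0$ as $x\to\infty$. So for each $\varepsilon>0$ there is a $C_\varepsilon$ with
$$\mathbb E\chi(\ell U-y_{\ell U})\le2\varepsilon+C_\varepsilon\,\mathbb P(\ell U-y_{\ell U}>-C_\varepsilon).$$
With $u$ and $p$ as above, the first-order condition gives $y_{\ell U}\ge\ell u-p^{-1/\beta}$. The last probability therefore has upper limit at most $\mathbb P(U\ge u)$. Let $u\uparrow\operatorname{ess\,sup}U$ and then $\varepsilon\downarrow0$. ∎

**Lemma 2.** *(i) $(D_{n+1},h_n,h_n^*)\overset d\to(D^\circ,Z,Z^*)$.*

*(ii) For Lebesgue almost every $h$, $\mathbb P(-h'D=\psi_0(h))=0$. Consequently $T_0(D^\circ,Z)>0$ almost surely.*

*Proof.* (i) Assumption 3 and the martingale central limit theorem give $h_n\overset d\to Z$. By Assumption 2(i), $D_{n+1}$ is approximated in probability, uniformly in $n$, by a function of the last $m$ innovations as $m\to\infty$. For fixed $m$, deleting the last $m$ summands in Assumption 3 changes the normalized sum by $o_p(1)$ and makes it independent of those innovations. This proves joint convergence of the first two coordinates. Assumption 5 supplies the third.

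(ii) The claim is trivial where $\psi_0(h)=\infty$. The convex function $\psi_0$ is differentiable at almost every point where it is finite. If $\delta\in K$ satisfies $-\delta'h=\psi_0(h)$, then $-\delta$ is a subgradient at $h$. At a point of differentiability there is thus at most one such $\delta$, and it has probability zero by Assumption 2(iv). Since $T_0(d,\cdot)\ge0$ for $d\in K$, Fubini's theorem gives the last statement. ∎

We now set up the second step. Put
$$W_t=(-\eta_t)_+/|\xi_0|\in[0,1],\qquad X_t=1-W_t,$$
and let $H$ be the cdf of $X_t$. Then $H(x)\sim c|\xi_0|^\beta x^\beta$ at zero, and $H(x)\le Cx^\beta$ for all $x\ge0$. With $x_n=H^{-1}(\alpha)$, we have $\tau_n=\sqrt n\,x_n$ and
$$x_n/\sqrt\alpha\asymp\alpha^{1/\beta-1/2}\to0,\qquad n\alpha\asymp n^{1-\beta/2}\tau_n^\beta.\tag{A.1}$$
In particular, $k\to\infty$ if $\tau>0$.

For small $u$, the function $\mu_u/|\xi_0|=1-u^{-1}\int_0^uH^{-1}$ has derivative at most $H^{-1}(u)/u$ in absolute value. Since $k/(n\alpha)\in[1/2,2]$,
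$$\sqrt n\,|\mu_\alpha-\mu_{k/n}|\le Cx_n/(\sqrt n\,\alpha)\to0.$$
Replacing $\alpha$ by $k/n$ also preserves $\tau$ and changes $L_n$ by a factor tending to one. We may therefore take $\alpha=k/n$.

Let $A_k(v_t)$ denote the mean of the $k$ largest among $v_1,\dots,v_n$. As in Rockafellar and Uryasev (2002),
$$A_k(v_t)=\min_y\Big\{y+\frac1k\sum_{t=1}^n(v_t-y)_+\Big\}.\tag{A.2}$$
It is convex and positively homogeneous in $v$, and nonincreasing in $k$. Also
$$|A_k(v_t+w_t)-A_k(v_t)|\le\min\Big\{\max_t|w_t|,\ \frac1k\sum_t|w_t|\Big\}.\tag{A.3}$$
With $m_n=\sqrt n(\mu_\alpha/|\xi_0|-1)\in[-\tau_n,0]$, define the convex functions
$$\begin{aligned}
M_n(h)&=A_k\big(-W_tD_t'h-\sqrt nX_t\big)-m_n,\\
M_n^*(h,g)&=A_k\big(-W_{I_t}(D_{I_t}'h+D_t'g)-\sqrt nX_{I_t}\big)-m_n.
\end{aligned}$$

**Lemma 3.** *The expansions (3.2) and (4.1) hold.*

*Proof.* With probability tending to one, at least $k$ of the $\eta_{I_t}$ are negative. Then
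$$\hat\mu^*_{n,\alpha}/|\xi_0|=A_k(W_{I_t}\tilde r_{I_t,t}),\qquad\tilde r_{s,t}=\frac{\sigma_s}{\tilde\sigma_s(\hat\theta_n)}\,\frac{\tilde\sigma_t(\hat\theta_n)}{\tilde\sigma_t(\hat\theta_n^*)}.$$
Let $r_{s,t}$ be the same ratio without tildes. By Assumption 2(iii), the maxima over $t\le n+1$ of $\|D_t\|$ and of the Hessian norm are $O_p(n^{1/12})$ and $O_p(n^{1/6})$. Expanding the logarithm and exponentiating gives, uniformly in $s$ and $t$,
$$r_{s,t}=1-n^{-1/2}(D_s'h_n+D_t'h_n^*)+O_p(n^{-5/6}).$$

Also $|\tilde r_{s,t}-r_{s,t}|\le O_p(1)(c_s+c_t)$ uniformly. The sum $\sum_t(c_{I_t}+c_t)$ has conditional mean at most $2\sum_{t\ge1}c_t<\infty$. By (A.3), the starting values contribute $O_p(1/k)=o_p(n^{-1/2})$ under Assumption 4(a), and nothing under 4(b). Hence
$$\sqrt n(\hat\mu^*_{n,\alpha}-\mu_\alpha)/|\xi_0|=M_n^*(h_n,h_n^*)+o_p(1).$$
Finally, $\mu_\alpha\to|\xi_0|$ and
$$\tilde\sigma_{n+1}(\hat\theta_n^*)/\sigma_{n+1}=1+n^{-1/2}D_{n+1}'(h_n+h_n^*)+o_p(n^{-1/2}).$$
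This proves (4.1). For (3.2), take $I_t=t$ and $\hat\theta_n^*=\hat\theta_n$ in the same argument. ∎

**Lemma 4.** *Suppose $k\to\infty$. Fix $h,g$, and put $U_t=-D_t'h$, $V_t=-D_t'g$, $U=-h'D$ and $V=-g'D^\dagger$. Then, in probability:*

*(i) $A_k(W_tU_t-X_t/x_n)\to G(U)$ and $A_k\big(W_{I_t}(U_{I_t}+V_t)-X_{I_t}/x_n\big)\to G(U+V)$.*

*(ii) $M_n(0)\to0$ and $M_n^*(0,0)\to0$.*

*Proof.* (i) By (A.2), the convexity lemma and coercivity of the limiting objectives, it suffices to prove convergence of the objectives for each fixed $y$. Put $f_n(x,u)=((1-x)u-x/x_n-y)_+$. For $x\in[0,1]$, this is at most $|u|+|y|$ and vanishes when $x>x_n(|u|+|y|)$. Thus
$$\alpha^{-1}\mathbb Ef_n(X_t,u)^j\le C(1+|u|)^{\beta+j},\qquad j=1,2.\tag{A.4}$$
For fixed $u$ and large $n$,
$$\alpha^{-1}\mathbb Ef_n(X_t,u)=\alpha^{-1}\int_0^{(u-y)_+}H\Big(\frac{x_ns}{1+ux_n}\Big)ds\to\varphi(u-y).$$

Define $\Gamma_{n,j}(v)=k^{-1}\sum_sf_n(X_s,U_s+v)^j$. The variable $X_s$ is independent of the past, which determines $U_s$. By (A.4), the martingale part of $\Gamma_{n,1}(v)$ has variance $O(1/k)$. Dominated convergence and the ergodic theorem, applied to the predictable part, give
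$$\Gamma_{n,1}(v)\to\mathbb E\varphi(U+v-y).$$
Taking $v=0$ proves the first claim. By monotonicity in $v$, the convergence is locally uniform.

The bootstrap sum $k^{-1}\sum_tf_n(X_{I_t},U_{I_t}+V_t)$ has conditional mean $n^{-1}\sum_t\Gamma_{n,1}(V_t)$. Its conditional variance is at most $(nk)^{-1}\sum_t\Gamma_{n,2}(V_t)$. By (A.4), the variable
$$B_n=\sum_{i\ge1}i^{-6}\{\Gamma_{n,1}(i)+\Gamma_{n,2}(i)\}$$
has bounded expectation, and monotonicity gives $\Gamma_{n,j}(v)\le B_n(1+|v|)^6$ for all $v$.

Since $\mathbb E|V_t|^6<\infty$, the conditional variance is $O_p(1/k)$. For the same reason, the terms with $|V_t|>C$ contribute arbitrarily little to the conditional mean when $C$ is large. Local uniform convergence and the ergodic theorem now show that this mean tends to $\mathbb E\varphi(U+V-y)$.

(ii) Let $H_n$ be the empirical cdf of the $X_t$, or of the $X_{I_t}$. In either case $H_n(x)$ has mean $H(x)$ and variance at most $2H(x)/n$. As $H(2x_n)/\alpha\to2^\beta>1$, the $k$th smallest point is at most $2x_n$ with probability tending to one.

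On that event, the quantity in question is $\sqrt n$ times the difference between the minima over $[0,2x_n]$ of $-x+\alpha^{-1}\int_0^xH_n$ and $-x+\alpha^{-1}\int_0^xH$. It is therefore bounded in absolute value by
$$\frac{\sqrt n}\alpha\int_0^{2x_n}|H_n-H|=O_p(x_n/\sqrt\alpha),$$
which vanishes by (A.1). ∎

**Lemma 5.** *(i) $M_n(0)=o_p(1)$. Moreover $M_n\to\psi_\tau(\cdot)$ and $M_n^*\to\psi_\tau(\cdot,\cdot)$ in probability, uniformly on compact subsets of the interior of the set where the limit is finite.*

*(ii) If $\tau=0$, then for every $u>0$, uniformly on compact sets, $M_n\ge\psi_u(\cdot)-o_p(1)$ and $M_n^*\ge\psi_u(\cdot,\cdot)-o_p(1)$.*

*Proof.* We treat $M_n$; the argument for $M_n^*$ is the same with $(h,g)$ in place of $h$. Let
$$G_n(h)=A_k(-W_tD_t'h-X_t/x_n)-A_k(-X_t/x_n).$$
If $\tau>0$, Lemma 4 and the convexity lemma give $G_n\to\psi_1$ locally uniformly, and $M_n(h)=\tau_nG_n(h/\tau_n)+o_p(1)$. This settles $0<\tau<\infty$.

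If $\tau=\infty$, convexity gives, for $\tau_n\ge u$,
$$-uG_n(-h/u)\le\tau_nG_n(h/\tau_n)\le uG_n(h/u).$$
Let $n\to\infty$ and then $u\to\infty$. Both bounds tend to $-\Omega'h$ by Lemma 1(i). The convexity lemma gives uniformity.

Let $\tau=0$ and $0<v\le u$. The integer $\bar k=\lceil nH(v/\sqrt n)\rceil$ eventually exceeds $k$, and it corresponds to a level for which the limit of $\tau_n$ is $v$. Use $A_k\ge A_{\bar k}$, the bounds on $m_n$ at both levels, and the case already proved. They give, locally uniformly,
$$M_n\ge\psi_v-v-o_p(1)\ge\psi_u-v-o_p(1).$$
Letting $v\downarrow0$ proves (ii).

If $s=\psi_0(h)$ is finite and $\sqrt n\ge|s|$, every entry in the definition of $M_n(h)$ is at most $(1-X_t)s-\sqrt nX_t\le s$. So $M_n(h)\le s+\tau_n$. With (ii) and Lemma 1(i), this gives pointwise convergence wherever $\psi_0$ is finite, including at zero. The convexity lemma completes the proof. ∎

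*Proof of Proposition 1.* All remainders below are uniform in $\|h\|\le2\log n$. Since $\tau<\infty$, the $k$th smallest $\sqrt nX_t$ is $O_p(1)$. Hence $M_n(h)=O_p(n^{1/12}\log n)$, and every index among the $k$ largest entries defining $M_n(h)$ has $X_t=O_p(n^{-5/12}\log n)$. The expansions in Lemma 3 then give
$$\sqrt n\log\{\hat\mu(\theta_0+h/\sqrt n)/\mu_\alpha\}=M_n(h)+o_p(1).$$

Let $\mathcal N=\{v:D_t'v=\Omega'v\text{ a.s.}\}$, and write $h=v+w$ with $v\in\mathcal N$ and $w\perp\mathcal N$. The entries defining $M_n(h)$ and $M_n(w)$ differ by $-\Omega'v+X_t\Omega'v$. By the bound on the relevant $X_t$, we get $M_n(h)=M_n(w)-\Omega'v+o_p(1)$.

Up to a term free of $h$ and an $o_p(1)$ error, $\sqrt n$ times the logarithm of the criterion is therefore
$$S_n(w)=M_n(w)+\bar D_n'w,\qquad\bar D_n=n^{-1}\textstyle\sum_tD_t.$$
Let $\check w$ correspond to $\check\theta_n$. As $\theta_0$ is feasible with probability tending to one, $S_n(\check w)\le S_n(0)+o_p(1)=o_p(1)$.

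With $u=\max(\tau,1)$, Lemma 5 gives $S_n(w)\ge\psi_u(w)+\Omega'w-o_p(1)$ locally uniformly. By Lemma 1(i), the continuous function $\psi_u(w)+\Omega'w$ is positive for $0\ne w\perp\mathcal N$. Convexity of $S_n$ now yields $\check w=o_p(1)$ and $S_n(\check w)=o_p(1)$. Finally, $\sqrt n$ times the logarithm of the ratio in the proposition equals $S_n(\check w)+(D_{n+1}-\bar D_n)'\check w+o_p(1)$. ∎

### A.2 Derivations for the GARCH(1,1) Model

Assume the conditions of Theorem 4. The next lemma adapts arguments for thin-tailed perpetuities from Goldie and Grübel (1996) and Hitczenko and Wesołowski (2009).

**Lemma 6.** *(i) $\log\mathbb Ee^{sN_t}\le Cse^{2s}$ for $s\ge1$.*

*(ii) For each $\varepsilon>0$ and all large integers $j$, there are stationary events $E_t$, determined by the $O(j)$ innovations preceding $t$, on which $N_t\ge je^{-2\varepsilon}$. They satisfy $\log\mathbb P(E_t)=-\frac12j\log j+O(j)$.*

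*Proof.* (i) By (5.1), $N_t\le\sum_{j\ge1}\prod_{i\le j}Y_i$, where the $Y_i=b/(b+a\eta_{t-i}^2)\le1$ are i.i.d. For $\delta\le1/2$, we have $p=\mathbb P(Y_i>1-\delta)\le C\sqrt\delta$. Take $\delta$ to be a small constant times $e^{-2s}$, so that $pe^s\le1/2$.

Group the products by their number $l$ of factors that are at most $1-\delta$. This gives
$$N_t\le\sum_{l\ge0}(1-\delta)^l(1+\nu_l),$$
where the run lengths $\nu_l$ are independent and $\mathbb P(\nu_l\ge i)=p^i$. Then $\mathbb Ee^{s(1+\nu_l)}\le2e^s$. Jensen's inequality, applied with the exponents $(1-\delta)^l\le1$, yields $\mathbb Ee^{sN_t}\le(2e^s)^{1/\delta}$.

(ii) Choose $\varrho>1$ with $\mathbb P(a\eta_t^2+b\ge\varrho)>0$, and an integer $m$ with $\varrho^mb>1$. Let $E_t$ require $a\eta^2\le\varepsilon b/j$ for the $j$ innovations preceding $t$, and $a\eta^2+b\ge\varrho$ for the $mj$ innovations before those. Its probability has the stated form because $\mathbb P(|\eta_t|\le x)\asymp x$ near zero.

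On $E_t$, for $1\le i\le j$ and large $j$, we have $\omega/\sigma_{t-i}^2\le(\varrho^mb)^{-j}\le\varepsilon b/j$. Each of the first $j$ products in (5.1) is thus at least $(1+2\varepsilon/j)^{-j}\ge e^{-2\varepsilon}$. ∎

**Lemma 7.** *In probability, uniformly on compact sets,*
$$\frac{M_n(h)}{L_n}\to\frac{(-h_3)_+}{2b},\qquad\frac{M_n^*(h,g)}{L_n}\to\frac{\max\{0,-h_3,-g_3\}}{2b}.$$

*Proof.* By convexity we may fix $h$ and $g$. Let $w$ denote the second limit and fix $\varepsilon\in(0,1)$. Write $L=L_n$ and $\Lambda=\frac12L\log L$. Then $H(n^{-1/2})\asymp\alpha e^\Lambda$ and $m_n\to0$.

*Upper bound.* Each entry defining $M_n^*$ is at most $C+w(N_{I_t}+N_t)-\sqrt nX_{I_t}$. This suffices if $w=0$. Otherwise take $s=(1-\varepsilon)\Lambda/L$, so that $\log\mathbb Ee^{sN_t}=o(\Lambda)$ by Lemma 6(i).

In (A.2), choose $y=C+wL(1+\varepsilon)/(1-\varepsilon)$ and use $x_+\le(w/s)e^{sx/w}$. The conditional mean of the second term in (A.2) is then at most
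$$\frac ws\,e^{-(1+\varepsilon)\Lambda}\Big(\frac1k\sum_te^{sN_t-s\sqrt nX_t/w}\Big)\Big(\frac1n\sum_te^{sN_t}\Big).$$
The variables $X_t$ and $N_t$ are independent, and $\mathbb Ee^{-uX_t}\le Cu^{-\beta}$. The two brackets therefore have expectations at most $e^{\Lambda+o(\Lambda)}$ and $e^{o(\Lambda)}$. Applying Markov's inequality to each gives $M_n^*(h,g)\le y+o_p(1)$. For $M_n$, take $g=0$ and omit the second bracket.

*Lower bound.* Apply Lemma 6(ii) with $j=\lfloor(1-\varepsilon)L\rfloor$. Put $p_n=\mathbb P(E_t)$ and $\pi_n=H(n^{-1/2})$, so that
$$np_n\pi_n=k\,e^{(\varepsilon+o(1))\Lambda}.\tag{A.5}$$
Let $\mathcal B=\{t\le n:E_t\text{ occurs}\}$ and $\mathcal S=\{t\le n:N_t\le\sqrt L\}$. Let $\mathcal B_0$ and $\mathcal S_0$ be their subsets on which $\sqrt nX_t\le1$. With probability tending to one,
$$|\mathcal B|\ge np_n/2,\qquad|\mathcal B_0|\ge np_n\pi_n/2,\qquad|\mathcal S|\ge n/2,\qquad|\mathcal S_0|\ge n\pi_n/2.$$
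The first two counts are sums of $O(L)$-dependent indicators, so their variances are at most $O(L)$ times their means. Chebyshev's inequality and (A.5) give the first two bounds. The other two follow from $\mathbb P(N_t>\sqrt L)\to0$, Markov's inequality and the binomial law of $\#\{t:\sqrt nX_t\le1\}$.

Now count the indices $t$ for which $(I_t,t)$ lies in $\mathcal B_0\times\mathcal S$, in $\mathcal S_0\times\mathcal B$, and in $\mathcal S_0\times\mathcal S$. Each of the three counts is conditionally binomial with mean at least $np_n\pi_n/4$. By (A.5), each exceeds $k$ with probability tending to one.

Use the first set if $2bw=-h_3>0$, the second if $2bw=-g_3>0$, and the third if $w=0$. On the chosen set, the entries defining $M_n^*$ are at least
$$(1-n^{-1/2})\,wje^{-2\varepsilon}-O(\sqrt L),$$
and so is $M_n^*(h,g)$. For $M_n$, use $\mathcal B_0$ if $h_3<0$ and $\mathcal S_0$ otherwise. Letting $\varepsilon\downarrow0$ in both bounds completes the proof. ∎

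## References

Ben-Tal, A. and M. Teboulle (2007). An old-new concept of convex risk measures: The optimized certainty equivalent. *Mathematical Finance* 17, 449–476.

Beutner, E., A. Heinemann and S. Smeekes (2018). A residual bootstrap for conditional Value-at-Risk. arXiv:1808.09125.

Bickel, P. J. and D. A. Freedman (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics* 9, 1196–1217.

Chan, N. H., S.-J. Deng, L. Peng and Z. Xia (2007). Interval estimation of value-at-risk based on GARCH models with heavy-tailed innovations. *Journal of Econometrics* 137, 556–576.

Christoffersen, P. and S. Gonçalves (2005). Estimation risk in financial risk management. *Journal of Risk* 7(3), 1–28.

Drees, H., N. Neumeyer and L. Selk (2019). Estimation and hypotheses testing in boundary regression models. *Bernoulli* 25, 424–463.

Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probability Theory and Related Fields* 95, 125–140.

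Fang, Z. and A. Santos (2019). Inference on directionally differentiable functions. *Review of Economic Studies* 86, 377–412.

Francq, C. and J.-M. Zakoïan (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli* 10, 605–637.

Francq, C. and J.-M. Zakoïan (2015). Risk-parameter estimation in volatility models. *Journal of Econometrics* 184, 158–173.

Gao, F. and F. Song (2008). Estimation risk in GARCH VaR and ES estimates. *Econometric Theory* 24, 1404–1424.

Goldie, C. M. and R. Grübel (1996). Perpetuities with thin tails. *Advances in Applied Probability* 28, 463–480.

Heinemann, A. and S. Telg (2018). A residual bootstrap for conditional Expected Shortfall. arXiv:1811.11557.

Hitczenko, P. and J. Wesołowski (2009). Perpetuities with thin tails revisited. *Annals of Applied Probability* 19, 2080–2101.

Hoga, Y. (2019). Confidence intervals for conditional tail risk measures in ARMA–GARCH models. *Journal of Business & Economic Statistics* 37, 613–624.

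Patton, A. J., J. F. Ziegel and R. Chen (2019). Dynamic semiparametric models for expected shortfall (and Value-at-Risk). *Journal of Econometrics* 211, 388–413.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Rockafellar, R. T. and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26, 1443–1471.

Smith, R. L. (1994). Nonregular regression. *Biometrika* 81, 173–183.

Zwingmann, T. and H. Holzmann (2016). Asymptotics for the expected shortfall. arXiv:1611.07222.
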